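# Learning Moore Machines under an Unknown Output Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Moore machine with very many states may be a product of small automata, one per output bit, provided that its outputs are encoded in the right way. Existing learning algorithms exploit this structure only when they are given the encoding. We show that the encoding is not needed. Suppose that, under some unknown encoding of the output alphabet $O$, every bit is computed by an automaton with at most $n$ states. We learn the machine exactly, in deterministic polynomial time, with $O(n|O|)$ equivalence queries, which is optimal in general. We also identify it from input-output traces alone, with characteristic samples polynomial in $n$, the alphabet sizes and the depth of the machine. For any encoding fixed in advance, the components can have size $n^{\Omega(\log|O|)}$. Finally, we show that finding a good encoding is NP-hard, even within any polynomial, so our learner succeeds without finding one.

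## 1 Introduction

Learning a state machine from its observed behavior is a standard way to obtain a model of a black-box system. The main obstacle is state explosion. A system with $N$ components of $n$ states each can have $n^N$ states, and the classical algorithms construct all of them.

One remedy is to learn each output bit separately. Giantamidis and Tripakis [13] proposed this for Moore machines. Their PRPNI algorithm encodes output symbols as bit tuples, learns one automaton per bit, and forms the product. They observed that the product may be very large and may reach codes that denote no output. In their experiments it lost to their monolithic algorithm, MooreMI. Moerman [20] later showed that componentwise learning can give large savings when the bits match the real components of the system.

The outcome thus depends on the encoding, and a black box does not reveal it. We see status codes or messages, without knowing which of them agree on a component. For instance, five components with 50 states and one output bit each give a machine with 32 outputs and up to $3.1\cdot 10^8$ states. There are $32!$ ways to assign five-bit codes to these outputs.

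In this paper we ask whether a Moore machine can be learned in time polynomial in the size of its components under the *best* encoding. We call this size the *width* of the machine. Our contributions are the following.

1. We give an algorithm, MooreUE, that learns every machine of width $n$ from queries. Its running time is polynomial in $n$, the alphabet sizes and the counterexample length. It is told neither the encoding nor $n$. It returns a succinct Moore machine with at most $2n|O|$ linearly updated registers, which is 3200 in the example above (Theorems 1 and 3).
2. We obtain a polynomial-time learner that uses traces only. It is always consistent, and its characteristic samples are polynomial in the width, the alphabet sizes and the depth. Some dependence on the depth is unavoidable (Theorems 2 and 3).
3. We extend the query algorithm to encodings with memory, and to a class of nonlinear encodings with exponentially many outputs (Theorem 4).
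4. We show that no fixed encoding achieves these bounds (Proposition 1), that the width is NP-hard to approximate within any polynomial (Theorem 5), and that our number of equivalence queries is optimal (Proposition 2).

## 2 Related Work

Automata are learned either *actively*, with queries [1], or *passively*, from given examples [14, 21]. The classical guarantees in both settings, including those of MooreMI [13], are polynomial in the number of states of the target. Finding a smallest machine consistent with arbitrary traces is NP-hard, even for a single trace [10].

The decomposition of a known machine is an old subject [16]. In learning, the work closest to ours is PRPNI [13], the product learner of Moerman [20], and the algorithm of Koenders and Moerman [18]. The first uses a binary encoding, the second takes a factorization of the output set as given, and the third uses one bit per output symbol. In all three, the choice of projections does not depend on the behavior of the target.

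Other compositional methods use a known network of components [12], or discover how the *action alphabet* is distributed among components [17, 19]. In our setting every component may read every input, and only the combined output is visible.

Multiplicity automata can be learned in time polynomial in the rank of the Hankel matrix [4, 5]. This does not solve our problem, because that rank can be $n^{\Omega(\log|O|)}$ (Proposition 1). Searching for a low-rank bit is a form of the MinRank problem, which is NP-hard in general [8].

It matters that an encoding loses no information. If the component outputs may be combined by an arbitrary function, the class includes intersections of automata. These are not learnable with queries under standard cryptographic assumptions [2].

We use several known ideas:

- The hypothesis is built as in [4, 5], and counterexamples are processed by the binary search of Rivest and Schapire [22].
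- The perturbation argument in Lemma 3 goes back to Flanders [11]. It also underlies greedy algorithms for the rank of a matrix space [6].
- The passage from queries to characteristic samples is standard [7, 15].
- The use of cliques and Ramsey's theorem in Theorem 5 follows Chekuri and Khanna [9].

The new element is a learner that keeps only a bounded number of *linear combinations* of suffixes. It turns every counterexample that these cannot absorb into a valid constraint on the unknown encoding.

## 3 Preliminaries

### 3.1 Moore machines and automata

A *Moore machine* $M=(I,O,Q,q_0,\delta,\lambda)$ has finite sets of inputs, outputs and states, an initial state, and total functions $\delta:Q\times I\to Q$ and $\lambda:Q\to O$. We write $M(w)$ for the output of the state reached by $w\in I^*$. Two machines are *equivalent* if these outputs agree for all $w$. A *DFA* is a Moore machine with outputs $\{0,1\}$.

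The *depth* of $M$ is the least $d$ such that every reachable state is reached by a word of length at most $d$. We order words by length, and then lexicographically. We put $p=|O|$.

### 3.2 Traces and queries

The *trace* of $M$ on $w$ consists of $w$ and the outputs of $M$ on all prefixes of $w$. A *sample* $S$ is a finite nonempty set of traces of some machine. The set of prefixes of its input words is $\mathit{Pref}(S)$.

The *prefix tree machine* of $S$ has $\mathit{Pref}(S)$ as its states, carries the recorded outputs, and has self-loops in place of missing transitions. It is *consistent* with $S$, that is, it reproduces every trace in $S$.

A *trace query* returns the trace of the target on a chosen word. An *equivalence query* submits a hypothesis $H$. The answer is either "yes" or a *counterexample*, which is a word $w$ with $H(w)\ne M(w)$. We let $m\ge2$ be an upper bound on the lengths of the counterexamples received.

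### 3.3 Rank

Let $K$ be a field. The *Hankel matrix* of $f:I^*\to K$ has entry $f(uv)$ in row $u$ and column $v$. Its rank is the *rank* of $f$.

If an $n$-state DFA computes $f$, the matrix has at most $n$ distinct rows, so the rank is at most $n$. Unless stated otherwise, our fields have characteristic 2. The rank of a Boolean function is the same over all such fields.

## 4 Encodings and decompositions

**Definition 1.** An *encoding* of $O$ is a list of *bits* $\varphi_1,\dots,\varphi_N:O\to\{0,1\}$ such that any two outputs differ in some bit. A *decomposition* of $M$ is an encoding together with DFAs $D_1,\dots,D_N$ satisfying $D_i(w)=\varphi_i(M(w))$ for all $w$. The *width* of $M$ is the least $n$ such that $M$ has a decomposition in which every DFA has at most $n$ states.

The number of bits is unrestricted, and the width never exceeds $|Q|$.

In particular, suppose that $M(w)=\pi(M_1(w),\dots,M_k(w))$, where $\pi$ is injective and the $M_i$ are Moore machines with at most $n$ states. Then $M$ has width at most $n$. To see this, take one bit for each output value of each $M_i$, and add the indicator of each symbol outside the image of $\pi$.

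The following example shows how much the encoding matters. Let $I=\{a_1,\dots,a_N\}$ and $n\ge2$. Let $z_i(w)=1$ if the number of letters $a_i$ in $w$ is divisible by $n$, and $z_i(w)=0$ otherwise. For a bijection $\pi:\{0,1\}^N\to O$, the *counter machine* $M_\pi$ outputs $\pi(z_1(w),\dots,z_N(w))$. It has width at most $n$ and depth $N(n-1)$.

**Lemma 1.** If a multilinear polynomial $\psi$ over $\mathbb F_2$ contains the monomial $\prod_{i\in J}z_i$, then $w\mapsto\psi(z_1(w),\dots,z_N(w))$ has rank at least $(n-1)^{|J|}$.

*Proof.* Consider the rows $\prod_{i\notin J}a_i\prod_{i\in J}a_i^{r_i}$ and the columns $\prod_{i\in J}a_i^{s_i}$, with $0\le r_i,s_i<n$. On this submatrix $z_i=0$ for $i\notin J$.

Let $P$ be the $n\times n$ permutation matrix with ones where $r+s\equiv0\pmod n$, and let $E$ be the all-ones matrix. A monomial on $J'\subseteq J$ contributes a tensor product with factor $P$ for $i\in J'$ and factor $E$ for $i\in J\setminus J'$.

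Choose an $(n-1)\times n$ matrix $L$ of rank $n-1$ with $LE=0$. Multiplication by $L^{\otimes|J|}$ removes all terms except $(LP)^{\otimes|J|}$, which has rank $(n-1)^{|J|}$. ∎

**Proposition 1 (Fixed encodings).** Let $|O|=2^N$ with $N\ge2$.

(a) For every nonconstant bit $\varphi$ there is a $\pi$ such that $\varphi\circ M_\pi$ has rank at least $(n-1)^{N-1}$.

(b) For every $\pi$, the indicator of $M_\pi(w)=\pi(1,\dots,1)$ has rank $n^N$ over every field.

*Proof.* (a) Since $\varphi$ takes both values, we can choose $\pi$ so that $\varphi\circ\pi$ has an odd number of ones on the subcube $z_N=0$. This parity is the coefficient of $z_1\cdots z_{N-1}$, so Lemma 1 applies.

(b) After repeated rows and columns are removed, the Hankel matrix is $P^{\otimes N}$. ∎

## 5 Learning Moore machines under an unknown encoding

### 5.1 Problem definition

The learner is given $I$ and $O$. The target $M$ has unknown width $n$. We consider two versions of the problem.

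- *Active:* find a machine equivalent to $M$ using queries, in time polynomial in $n$, $|I|$, $p$ and $m$.
- *Passive:* given a sample, return a consistent machine in polynomial time. In addition, every $M$ must have a small *characteristic sample* $S_M$. This means that every sample of $M$ containing $S_M$ yields a machine equivalent to $M$.

The state table of $M$ can be too large to write down, so the result must be succinct. The states of our hypotheses are vectors over a small finite field. Each input acts by a matrix, and a polynomial-time decoder gives the output. The length of the vectors is the *dimension* of the hypothesis.

### 5.2 Algorithms

#### The MooreUE algorithm

The algorithm runs in phases $t=1,2,4,\dots$, where $t$ is a guess for the width. Phase $t$ works over the smallest field $K$ of characteristic 2 with $|K|\ge(t+1)p+2$.

Let $\chi(o)\in K^p$ be the unit row vector of the output $o$, and put $g(w)=\chi(M(w))$. We view a bit $\varphi$ as a column vector, so that $g(w)\varphi=\varphi(M(w))$. Call $\varphi\in K^p$ *small* if the function $w\mapsto g(w)\varphi$ has rank at most $t$.

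The idea is to learn $g$ only up to errors that no small vector can detect. A phase maintains three objects:

- a prefix-closed set $U$ of words;
- $t+1$ *tests* $c_0,\dots,c_t$, each a finite formal linear combination of words with coefficients in $K$;
- a subspace $Z\subseteq K^p$ of tolerated errors.

For a test $c=\sum_v\alpha_v v$, put $g(uc)=\sum_v\alpha_v\,g(uv)$. Define
$$\mathit{row}(u)=\big(g(uc_0),\dots,g(uc_t)\big)\in K^{(t+1)p}.$$
Rows are computed by trace queries. The rows of the words in $U$ are kept linearly independent. We call $Z$ *decodable* if $\chi(o)-\chi(o')\notin Z$ for all $o\ne o'$.

**The hypothesis.** Suppose that $Z$ is decodable, and that $\mathit{row}(ua)$ lies in the span of the rows of $U$ for all $u\in U$ and $a\in I$. Then there are unique matrices $T_a\in K^{U\times U}$ with
$$\mathit{row}(ua)=\sum_{u'\in U}T_a[u,u']\,\mathit{row}(u').\tag{1}$$
Let $x_\epsilon\in K^U$ be the unit vector of $\epsilon$, and define
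$$x_{wa}=x_wT_a,\qquad A(w)=\sum_{u\in U}x_w[u]\,g(u).$$
After reading $w$, the hypothesis $H$ is in state $x_w$. It outputs the unique $o$ with $A(w)-\chi(o)\in Z$, or an error symbol $\bot$ if there is none. Therefore
$$H(w)=M(w)\iff A(w)-g(w)\in Z.\tag{2}$$

The *defect* of $u\in U$, $a\in I$ and $v\in I^*$ measures how relation (1) fails on the suffix $v$:
$$\eta(u,a,v)=g(uav)-\sum_{u'\in U}T_a[u,u']\,g(u'v).$$

The pseudocode of a phase follows. All choices are made in a fixed order.

```text
Phase(t):
 1  U := {ε};  Z := {0};  c_0 := ε;  c_1, ..., c_t := 0
 2  while Z is decodable:
 3      while some row(ua), u in U, is outside the span of the rows of U:
 4          add ua to U
 5      ask an equivalence query for H; if the answer is yes, return H
 6      from the counterexample, find u, a, v with η(u,a,v) not in Z
 7      if, for some j and some τ in K, replacing c_j by c_j + τv
            makes the rows of U ∪ {ua} independent:
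 8          make this replacement and add ua to U
 9      else:
10          Z := Z + span{η(u,a,v)}
11  continue with Phase(2t)
```

#### The passive algorithm

Given a sample $S$, run MooreUE and answer its queries from $S$, as follows.

- Answer a trace query on $w\in\mathit{Pref}(S)$ with the recorded outputs. If $w\notin\mathit{Pref}(S)$, stop and return the prefix tree machine.
- Answer an equivalence query with the least word of $\mathit{Pref}(S)$ on which $H$ differs from the recorded output. If there is none, return $H$, with $\bot$ replaced by an arbitrary output.

### 5.3 Properties of the algorithms

The first two lemmas hold for every target and every $t$.

**Lemma 2.** Line 6 can be carried out with $O(|U|\log m)$ trace queries, and it yields $ua\notin U$. Phase $t$ keeps $|U|\le(t+1)p$ and asks at most $(t+2)p$ equivalence queries.

*Proof.* Let $w=a_1\cdots a_\ell$ be the counterexample. For $0\le i\le\ell$ put
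$$\sigma_i=\sum_{u\in U}x_{a_1\cdots a_i}[u]\;g(u\,a_{i+1}\cdots a_\ell).$$
Each $\sigma_i$ costs $|U|$ queries. We have $\sigma_0=g(w)$ and $\sigma_\ell=A(w)$, and these differ modulo $Z$ by (2). Binary search finds an $i$ with $\sigma_{i-1}-\sigma_i\notin Z$. With $a=a_i$ and $v=a_{i+1}\cdots a_\ell$,
$$\sigma_{i-1}-\sigma_i=\sum_{u\in U}x_{a_1\cdots a_{i-1}}[u]\;\eta(u,a,v).$$
So some $\eta(u,a,v)$ lies outside $Z$. If $ua$ were in $U$, then row $u$ of $T_a$ would be the unit vector of $ua$, and this defect would be zero.

Initially $\mathit{row}(\epsilon)\ne0$, because $g(\epsilon)\ne0$. Lines 4 and 8 preserve independence, so $|U|\le(t+1)p$. Every counterexample increases $|U|+\dim Z$. This quantity starts at 1 and never exceeds $(t+2)p$. ∎

The next lemma is the main step. It says that a defect which no test can absorb is invisible to every small component, whatever the encoding.

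**Lemma 3.** Throughout phase $t$, we have $\zeta\varphi=0$ for every $\zeta\in Z$ and every small $\varphi$.

*Proof.* Only line 10 changes $Z$. Let $\eta=\eta(u,a,v)$ be the defect found in line 6, and suppose that $\eta\varphi\ne0$ for a small $\varphi$. We show that the condition in line 7 holds, so that line 10 is not executed.

Put $r=|U|$ and $X=U\cup\{ua\}$, so that $|X|=r+1$. Let
$$C=[\,C_0\mid\cdots\mid C_t\,]$$
be the matrix with rows $\mathit{row}(x)$ for $x\in X$, with one block of $p$ columns per test. By (1), it has rank $r$. Let $B$ be the matrix with rows $g(xv)$ for $x\in X$.

Define the row vector $\xi\in K^X$ by $\xi[ua]=1$ and $\xi[u']=-T_a[u,u']$ for $u'\in U$. Then
$$\xi C=0,\qquad \xi B=\eta.$$

Each $C_i\varphi$ is a linear combination of columns of the Hankel matrix of $w\mapsto g(w)\varphi$, restricted to the rows $X$. Since $\varphi$ is small, these $t+1$ vectors are dependent. Write
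$$\sum_{i=0}^t\gamma_iC_i\varphi=0,$$
and fix $j$ with $\gamma_j\neq0$.

Let $k$ be the column vector with blocks $\gamma_0\varphi,\dots,\gamma_t\varphi$. Let $D$ have the shape of $C$, with $B$ in block $j$ and zeros elsewhere. Then
$$Ck=0,\qquad \xi Dk=\gamma_j\,\eta\varphi\ne0.$$
Since $\xi C=0$, the vector $Dk$ is outside the column space of $C$.

Choose $k_1,\dots,k_r$ such that $Ck_1,\dots,Ck_r$ are independent. The polynomial
$$\Delta(\tau)=\det\big[(C+\tau D)k_1,\ \dots,\ (C+\tau D)k_r,\ Dk\big]$$
has degree at most $r$, and $\Delta(0)\ne0$. The field $K$ has more than $(t+1)p\ge r$ nonzero elements. Hence $\Delta(\tau)\ne0$ for some $\tau\ne0$.

For this $\tau$ we have $Dk=\tau^{-1}(C+\tau D)k$. So all $r+1$ columns in the determinant lie in the column space of $C+\tau D$, and this matrix has rank $r+1$. But $C+\tau D$ is exactly the matrix of rows of $X$ after $c_j$ is replaced by $c_j+\tau v$. Thus the condition in line 7 holds. ∎

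**Theorem 1 (Exact learning).** On a target $M$ of width $n$, MooreUE returns an equivalent machine of dimension at most $2np$, after at most $12np$ equivalence queries.

*Proof.* Fix a decomposition of width $n$, and consider a phase with $t\ge n$. All bits of the decomposition are small. For $o\ne o'$, some bit $\varphi$ has $(\chi(o)-\chi(o'))\varphi\ne0$. By Lemma 3, $\chi(o)-\chi(o')\notin Z$. So $Z$ stays decodable, and by Lemma 2 the phase ends with the answer "yes".

Consequently, every phase that is run has $t\le2n-1$. The dimension is at most $(t+1)p\le2np$. The values of $t$ sum to less than $4n$, and phase $t$ asks at most $(t+2)p\le3tp$ equivalence queries. ∎

The proof uses only the ranks of the bits. The theorem therefore also holds when the components are multiplicity automata of dimension $n$ over $\mathbb F_2$. Each of these can have $2^n$ states as a DFA.

**Theorem 2 (Consistency and characteristic samples).** The passive algorithm always returns a machine consistent with its sample. Every machine $M$ has a characteristic sample $S_M$ for it. In particular, the algorithm identifies $M$ in the limit.

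*Proof.* Both ways of returning give a consistent machine.

Run MooreUE on $M$, always supplying the least counterexample in $I^*$. Let $S_M$ consist of the traces on all queried words and all counterexamples. Let $S\supseteq S_M$ be a sample of $M$.

By induction on the queries, the passive algorithm on $S$ repeats this run. Every trace query is answered from $S_M$. The least counterexample in $I^*$ belongs to $\mathit{Pref}(S)$, so it is also the least one there. The last hypothesis is equivalent to $M$ and is returned.

Finally, any enumeration of all traces of $M$ eventually includes $S_M$. ∎

### 5.4 Complexity analysis

We first bound the least counterexample without reference to the number of states.

**Lemma 4.** Let $M$ have depth $d$. If a hypothesis of dimension $r$ agrees with $M$ on all words of length at most $d+r$, then it is equivalent to $M$.

*Proof.* Let $G$ be the matrix with rows $g(u)$ for $u\in U$, and let $T_v$ be the product of the transition matrices along $v$. Define
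$$W_i=\{x\in K^U: xT_vG\in Z\text{ for all }|v|<i\}.$$
These subspaces decrease, and
$$W_{i+1}=W_1\cap\{x:xT_a\in W_i\text{ for all }a\in I\}.$$
So the chain is constant from its first repetition on. It follows that $x\in W_r$ implies $xT_vG\in Z$ for all $v$.

Let $u$ have length $d+1$, and let $u'$ be a word of length at most $d$ that reaches the same state of $M$. By the assumption and (2), for $|v|<r$ we have
$$A(uv)\equiv g(uv)=g(u'v)\equiv A(u'v)\pmod Z.$$
Thus $x_u-x_{u'}\in W_r$, and $A(uv)\equiv A(u'v)\pmod Z$ for every $v$.

Any word longer than $d$ can therefore be shortened without changing either $g$ or the class of $A$ modulo $Z$. The lemma follows from (2) by induction on the length. ∎

**Theorem 3 (Time and data).** Let $M$ have width $n$ and depth $d$.

(a) MooreUE asks $O\big(n^2p^2(|I|+\log m)\big)$ trace queries. It runs in time polynomial in $n$, $p$, $|I|$ and $m$.

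(b) On every sample, the passive algorithm runs in time polynomial in the total length of the sample, $|I|$ and $p$.

(c) The sample $S_M$ has $O\big(n^2p^2(|I|+\log(d+np))\big)$ traces, each of length at most $d+4np$.

*Proof.* (a) Consider phase $t$ and put $b=(t+1)p$. Each execution of line 8 adds a word to $U$ and at most one suffix to the tests. So the tests involve at most $b$ suffixes. Rows are needed for at most $b(|I|+1)$ words, which costs $O(b^2|I|)$ distinct queries. By Lemma 2, the counterexamples cost $O(b^2\log m)$ more.

Line 7 tries $(t+1)|K|=O(tb)$ replacements, each by one rank computation. All other steps are linear algebra over a field of size $O(b)$. Summing over the phases gives the bounds.

(b) Every trace and counterexample supplied to MooreUE is correct for the prefix tree machine. The width of that machine and the lengths of the counterexamples are at most $|\mathit{Pref}(S)|$. Now apply (a).

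(c) By Lemma 4, least counterexamples have length at most $d+2np$. Since $U$ is prefix-closed, words in $U\cup UI$ have length at most $2np$. Every query consists of such a word followed by a possibly empty suffix of a counterexample. The number of traces follows from (a). ∎

No passive learner can drop the dependence on $d$ altogether. Take one input letter, and $N=\lfloor\log_2n\rfloor$ distinct primes $q_i\in[n/2,n]$, which exist for large $n$. Let bit $i$ of the output be 1 when the input length is $-1$ modulo $q_i$. Obtain a second machine by renaming the output $(1,\dots,1)$ to a fresh symbol.

Both machines have width at most $n$, over a common alphabet of at most $n+1$ outputs. They agree on all words shorter than their depth $d=\prod_iq_i-1=n^{\Omega(\log n)}$. If both characteristic samples used only such words, their union would be a sample of both machines. The learner would then have to return a machine equivalent to both.

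### 5.5 More general encodings

The method also applies when the encoding depends on earlier outputs, as in differential coding. It applies as well when the output wires are too many to enumerate $O$ and are combined by feed-forward logic.

**Theorem 4 (Encodings with memory and nonlinear encodings).** Let $z=(z_1,\dots,z_N)$ be the current outputs of $N$ unknown DFAs with at most $n$ states each. Fix constants $h,e\ge1$. A Moore machine can be learned exactly from trace and equivalence queries in each of the following cases.

(a) Its current output is $F(y,z)$, where $y$ lists its previous $h$ outputs, padded with blanks. The function $F$ is unknown, and $F(y,\cdot)$ is injective for each $y$. The time is polynomial in $n$, $|I|$, $|O|$ and $m$.

(b) Its output is $y\in\{0,1\}^N$. In some unknown order of the wires,
$$y_j=z_j+P_j(y_1,\dots,y_{j-1}),$$
where the $P_j$ are unknown polynomials over $\mathbb F_2$ of degree at most $e$. The time is polynomial in $n$, $|I|$, $N$ and $m$.

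*Proof.* Lemmas 2 and 3 use only three facts: one trace query evaluates $g:I^*\to\{0,1\}^p$; $g(\epsilon)\ne0$; and each counterexample yields a word with $A(w)-g(w)\notin Z$. We may therefore change $g$ and its dimension $p$, provided that we supply a polynomial-time decodability test and decoder with two properties:

1. The test succeeds whenever $Z$ annihilates all $\varphi$ for which $w\mapsto g(w)\varphi$ has rank at most $n$.
2. If the test succeeds, the earlier outputs are correct, and $A(w)-g(w)\in Z$, then the decoder returns $M(w)$.

We cut each counterexample at its first wrong output. Property 2 then gives the third fact. Property 1 makes the first phase with $t\ge n$ succeed, as in Theorem 1.

(a) Call the last $h+1$ outputs a *window*, and let $g(w)$ be the unit vector of the current window. Thus $p\le(|O|+1)^{h+1}$. The test checks that windows differing only in their last entry have different vectors modulo $Z$. The hypothesis stores its previous $h$ outputs. The decoder selects the last entry for which the window's vector is congruent to $A(w)$. This gives property 2.

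For property 1, take two windows that differ only in their last entry. If one of them never occurs, its indicator has rank zero and separates them. Otherwise they arise from different values of $z$. By injectivity, each $z_j$ is a function of the current window, so it equals $g(w)\varphi_j$ for some $\varphi_j$. One of these vectors separates the two windows.

(b) Let $g(w)$ list the values at $M(w)$ of all multilinear monomials of degree at most $e$, including the constant 1. Thus $p=O(N^e)$, and a vector $\varphi\in K^p$ is a polynomial in the wires. Let $Z^\perp$ be the space of vectors annihilated by $Z$.

Start with an empty set $J$ of wires. Repeatedly add a wire $j\notin J$ for which $Z^\perp$ contains a polynomial $y_j+P$, where $P$ involves only wires in $J$. This condition is a linear system. The test succeeds if all wires are added.

If $A(w)-g(w)\in Z$, then $A(w)\varphi$ is the value of $\varphi$ at $M(w)$ for every $\varphi\in Z^\perp$. So the decoder can solve for the wires in the order found. This gives property 2.

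Under the assumption of property 1, every true polynomial $y_j+P_j$ lies in $Z^\perp$, because its value is $z_j$. The first wire outside $J$ in the true order can then always be added. ∎

In case (b), the gain over learning the wires as multiplicity automata over $\mathbb F_2$ can be exponential. Take the counters of Section 4 with $N$ odd, and put
$$y_1=z_1,\qquad y_{2j}=z_{2j},\qquad y_{2j+1}=z_{2j+1}+y_{2j-1}y_{2j}.$$
The wire $y_N$ contains the monomial $z_1z_2z_4\cdots z_{N-1}$. By Lemma 1, it has rank at least $(n-1)^{(N+1)/2}$.

## 6 Lower Bounds

### 6.1 Comparison with finding a decomposition

A natural alternative to MooreUE is to find a good encoding first and then learn its DFAs. We show that this is intractable, even when the whole machine is given. When a hypothesis consists of an encoding and DFAs, a code that denotes no output counts as an error.

**Theorem 5 (Hardness of decomposition).** Assume $\mathrm P\ne\mathrm{NP}$, and fix an integer $C\ge1$. No polynomial-time algorithm, given the state table of $M$ and a number $n\ge\max(|I|,|O|)$, distinguishes width at most $n$ from width greater than $n^C$. Moreover, no learner whose hypotheses consist of an encoding and DFAs solves the active problem of Section 5.1.

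*Proof.* We use Zuckerman's theorem [23]: for every $\varepsilon>0$, approximating the chromatic number of a graph with $\nu$ vertices within a factor $\nu^{1-\varepsilon}$ is NP-hard.

Given a graph with $\nu$ vertices, where $\nu$ is large, put
$$\kappa=2C+1,\quad \varepsilon=\frac1{3(\kappa-1)},\quad k=\lfloor\nu^\varepsilon\rfloor,\quad R=\nu^{\kappa+1},\quad n=(\kappa+2)R^2.$$
Then $R^\kappa>n^C$.

*The machine.* The outputs are a symbol $\#$ and the pairs $(v,j)$, for vertices $v$ and $0\le j\le k$. All pairs $(v,0)$ are identified as one symbol $\mathit{lo}$, and all pairs $(v,k)$ as one symbol $\mathit{hi}$.

A *valid* input word has $\kappa+2$ letters and the form
$$(\Gamma,j)\;x_1\cdots x_\kappa\;(i,x).$$
Here $\Gamma=(v_1,\dots,v_\kappa)$ is a clique, $1\le j\le k$, $1\le i\le\kappa$, and $x,x_1,\dots,x_\kappa\in\{1,\dots,R\}$. The output on this word is $(v_i,j)$ if $x_i=x$, and $(v_i,j-1)$ otherwise. All other words give $\#$. The state table has polynomial size, and $|I|,|O|\le n$.

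For a bit $\varphi$, say that $v$ is *cut at $j$* if $\varphi(v,j-1)\ne\varphi(v,j)$. We need two observations.

- Suppose that for every $(\Gamma,j)$, at most one vertex of $\Gamma$ is cut at $j$. A DFA for $\varphi\circ M$ need only remember $(\Gamma,j)$, its position in the word, and at most one $x_i$. So $(\kappa+1)R^2+4\le n$ states suffice.
- Suppose that all vertices of some $\Gamma$ are cut at $j$. Then the $R^\kappa$ prefixes $(\Gamma,j)x_1\cdots x_\kappa$ are pairwise distinguished by one more letter. So every DFA that agrees with $\varphi\circ M$ on valid words has at least $R^\kappa$ states.

*A coloring gives small width.* Let $\gamma$ be a proper coloring with colors $1,\dots,k$. Put $\varphi(v,j)=1$ exactly when $j\ge\gamma(v)$, and put $\varphi(\#)=0$. This bit separates $\mathit{lo}$ from $\mathit{hi}$, and it cuts $v$ only at $\gamma(v)$. Add the indicator of each output other than $\mathit{lo}$ and $\mathit{hi}$. These bits form an encoding, and the first observation applies to each. Hence the width is at most $n$.

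*Small width gives a coloring.* Suppose that some encoding has DFAs of at most $n^C$ states that are correct on valid words. Some bit separates $\mathit{lo}$ from $\mathit{hi}$, so it cuts every vertex at some $j$. Assign each vertex to one such $j$. By the second observation, none of the resulting $k$ classes contains a $\kappa$-clique.

By the standard Ramsey bound, a graph on $s$ vertices without a $\kappa$-clique has an independent set of size $\lfloor s^{1/(\kappa-1)}\rfloor$. Removing such sets repeatedly colors each class with $O(\nu^{1-1/(\kappa-1)})$ colors. So the whole graph has chromatic number $O(\nu^{1-2\varepsilon})$, which is at most $\nu^{1-\varepsilon}$.

*Conclusion.* Suppose that a distinguishing algorithm exists. If it answers "small", the chromatic number is at most $\nu^{1-\varepsilon}$, and we output this bound. Otherwise the chromatic number exceeds $\nu^\varepsilon$, and we output $\nu$. This is a $\nu^{1-\varepsilon}$-approximation, a contradiction.

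For the second claim, suppose that a learner runs in time $(n|I||O|m)^c$ for an integer $c$, and take $C=4c$. Simulate it for $n^C$ steps. Answer its equivalence queries by trying all valid words, so that $m=\kappa+2\le n$. Answer "small" if some hypothesis is correct on all of them.

This happens whenever the graph is $k$-colorable. Whenever it happens, the DFAs have at most $n^C$ states, so the chromatic number is at most $\nu^{1-\varepsilon}$. We obtain the same contradiction. ∎

### 6.2 The number of equivalence queries

The usual argument with hidden words (compare [3]) shows that the bound in Theorem 1 is tight for unrestricted input alphabets.

**Proposition 2.** Every deterministic learner that solves the active problem needs $\Omega(np)$ equivalence queries on some targets with width at most $n$, $p\ge2$ outputs and $np$ inputs. This holds for any form of hypothesis.

*Proof.* Suppose that the learner asks at most $(n|I|pm)^c$ queries, for an integer $c$. Put $\ell=2c+1$, $I=\{1,\dots,np\}$ and $O=\{0,\dots,p-1\}$.

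For each $1\le j<p$ and $1\le i\le\lfloor(n-4)/\ell\rfloor$, the target has one secret word in $j\,i\,I^\ell$, on which it outputs $j$. It outputs 0 on all other words. The indicator of each $j\ge1$ has a DFA with at most $n$ states, so the width is at most $n$.

The teacher leaves the secrets undecided, and reports output 0 except on secrets already revealed. Each query fixes the output of at most one word of length $\ell+2$. For large $n$, the learner asks fewer than $|I|^\ell$ queries, so every undecided secret always has an unused candidate.

At an equivalence query, the teacher picks such a candidate. If the hypothesis outputs 0 on it, the teacher makes it the secret. Otherwise the teacher fixes its output to 0. In both cases the word is a counterexample, and at most one secret is revealed. So at least $(p-1)\lfloor(n-4)/\ell\rfloor$ equivalence queries are needed. ∎

## 7 Conclusion & Future Work

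We showed that a Moore machine can be learned in time polynomial in its alphabet sizes and the size of its components under the best output encoding. This holds even though every fixed encoding can be superpolynomially worse and a good encoding is NP-hard to find. The algorithm learns the outputs modulo a space of errors that no small component can detect.

Several questions remain:

1. Our passive guarantee concerns characteristic samples. Which machines of small width can be learned from random traces?
2. Can the number of trace queries be made linear in $|O|$?
3. Can the method tolerate noise in the outputs?
4. We have not implemented the algorithm. How small is the width of the machines that arise in practice?

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75, 1987.
2. D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.* 50, 1995.
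3. J. L. Balcázar, J. Díaz, R. Gavaldà and O. Watanabe. A note on the query complexity of learning DFA. *ALT*, 1992.
4. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM* 47, 2000.
5. F. Bergadano and S. Varricchio. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM J. Comput.* 25, 1996.
6. M. Bläser, G. Jindal and A. Pandey. A deterministic PTAS for the commutative rank of matrix spaces. *Theory of Computing* 14, 2018.
7. L. Bohn and C. Löding. Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm. arXiv:2108.03735, 2021.
8. J. F. Buss, G. S. Frandsen and J. O. Shallit. The computational complexity of some problems of linear algebra. *J. Comput. Syst. Sci.* 58, 1999.
9. C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM J. Comput.* 33, 2004.
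10. R. C. Dumitru, R. Yoshinaka and A. Shinohara. Learning deterministic finite-state machines from the prefixes of a single string is NP-complete. arXiv:2601.12621, 2026.
11. H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.
12. H. Fujinami, M. Waga, J. An, K. Suenaga, N. Yanagisawa, H. Iseri and I. Hasuo. Componentwise automata learning for system integration. arXiv:2508.04458, 2025.
13. G. Giantamidis and S. Tripakis. Learning Moore machines from input-output traces. arXiv:1605.07805, 2016.
14. E. M. Gold. Complexity of automaton identification from given data. *Inf. Control* 37, 1978.
15. S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *J. Comput. Syst. Sci.* 52, 1996.
16. J. Hartmanis and R. E. Stearns. *Algebraic Structure Theory of Sequential Machines*. Prentice-Hall, 1966.
17. L. Henry, T. Neele, M. R. Mousavi and M. Sammartino. A detailed account of compositional automata learning through alphabet refinement. arXiv:2504.16624, 2025.
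18. R. Koenders and J. Moerman. Output-decomposed learning of Mealy machines. arXiv:2405.08647, 2024.
19. F. Labbaf, J. F. Groote, H. Hojjat and M. R. Mousavi. Compositional learning for interleaving parallel automata. *FoSSaCS*, 2023.
20. J. Moerman. Learning product automata. arXiv:1705.02850, 2017.
21. J. Oncina and P. García. Inferring regular languages in polynomial update time. In *Pattern Recognition and Image Analysis*, 1992.
22. R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.* 103, 1993.
23. D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3, 2007.
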